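# Capacity-Constrained Online Classification with Delays: Combinatorial Dimensions and Optimal Mistake Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study realizable online classification in which a label takes $d$ rounds to arrive, and arrives only if its round is held in one of $C$ tracking slots. The stream may react to the tracking set. With unlimited capacity, the optimal mistake bound over $T\ge dL$ rounds is $\Theta(dL)$, where $L$ is the Littlestone dimension. We determine what limited capacity costs for every binary hypothesis class.

With preemption, randomized players still make $\Theta(dL)$ mistakes. Deterministic players make $\Theta(dL+\frac dC\log N(\lceil CT/d\rceil))$, where $N$ is the sequential growth function. Without preemption, the optimal randomized bound is $\Theta(T^{1/(C+1)}(dW/C)^{C/(C+1)})$, up to an additive term independent of $T$. Here $W\le L$ is a rank defined by trees of stars, and it equals the growth exponent of $N$.

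Every class therefore has non-preemptive rate $1$, $T^{1/(C+1)}$ or $T$, and deterministic preemptive rate $1$, $\log T$ or $T$. The three cases are finite eluder dimension, infinite eluder but finite Littlestone dimension, and infinite Littlestone dimension. For the worst class of a given dimension, we obtain bounds that match up to universal constants in all four frameworks.

## 1 Introduction

Online classification is a basic model of learning from a stream. A player sees an instance, predicts its label, and then learns whether it was right. When the labels come from a known class, the Littlestone dimension is exactly the number of mistakes that an optimal deterministic player makes in the worst case [Lit88]. In applications, labels often arrive late [Mes05], and a delay of $d$ rounds multiplies the bound by a factor of order $d$.

Waiting for a label may also use a scarce resource. Ryabchenko, Attias and Roy [RAR25] model this by *Delay Scheduling*: feedback arrives only for rounds that are tracked continuously, and at most $C$ rounds can be tracked at once. For finitely many actions, they show that little capacity is needed. With full information and fixed delays, a constant number of slots is enough and preemption brings no benefit. Their open directions include the dependence on $C$ when $C$ is small, lower bounds specific to each scheduling framework, and problems with contexts.

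Their schedulers are random and their adversary is oblivious, so the stream cannot aim at the moments when every slot is taken. In fraud review or content moderation it can. An attacker may occupy the reviewers with harmless but suspicious items and submit the harmful one while they are busy. If the review policy is deterministic, even a fixed stream can do this. How much damage results depends on whether the hypothesis class has an unlimited supply of such decoys.

We take up these questions in the mistake-bound model, for arbitrary classes. Two distinctions govern the answer.

- **Preemptive vs. non-preemptive.** A preemptive player may abandon a tracked round, and then loses its label for good.
- **Randomized vs. deterministic.** A randomized player has coins that the adversary cannot foresee, although the adversary sees every past decision.

Appendix A discusses further related work.

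### 1.1 Problem Setting

> **Delay Scheduling Game for Classification**
>
> - *Visible parameters:* a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ with $|\mathcal H|\ge2$, horizon $T$, delay $d$, capacity $C$.
> - *Pre-game:* the adversary fixes a target $h^*\in\mathcal H$. The tracking set $S$ is empty.
>
> For $t=1,\dots,T$:
> 1. Having seen all earlier predictions and tracking sets, the adversary presents $x_t$. The player predicts $\hat y_t$ and makes a mistake if $\hat y_t\ne y_t:=h^*(x_t)$.
> 2. If $|S|<C$, the player may add $t$ to $S$.
> 3. If $t-d\in S$, then $y_{t-d}$ is revealed and $t-d$ leaves $S$.
> 4. A preemptive player may delete any elements of $S$.

The player remembers all instances. We denote the minimax expected numbers of mistakes by $M^{\rm rand}_{\rm p}$, $M^{\rm det}_{\rm p}$, $M^{\rm rand}_{\rm np}$ and $M^{\rm det}_{\rm np}$, where the subscript says whether preemption is allowed.

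With $d+1$ slots every round can be tracked, so we assume $1\le C\le d$. Statements about preemptive players assume $2\le C\le(d+1)/2$. The upper bounds also hold for unknown, round-dependent delays of at most $d$, because the player can treat an early label as if it took $d$ rounds. The lower bounds use a known delay, so they hold under clairvoyance.

**Notation.** Let $[m]=\{1,\dots,m\}$ and $V_{x\to y}=\{h\in V:h(x)=y\}$. A round is *full* if $|S|=C$ when it begins. We write $L$ for the Littlestone dimension of $\mathcal H$. Constants in $O,\Omega,\Theta$ are universal unless a subscript shows otherwise.

### 1.2 Our Contributions

If $T\le dL$, and in particular if $L=\infty$, all four values are $\Theta(T)$ (Fact 2.1). So suppose $T\ge dL$. Our bounds use three quantities, defined in Section 2:

- the sequential growth function $N$;
- the star rank $W$;
- the number $A_k$ of abstentions needed by an ordinary online learner that is allowed $k$ mistakes.

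Put
$$\Lambda=dL+\frac dC\ln N\big(\lceil CT/d\rceil\big).$$

**Mistake bounds for every class.** Table 1 gives the main results. The first, second and last rows are tight up to universal constants at every horizon.

| Framework | Player | Mistake bound | Reference |
|---|---|---|---|
| Preemptive | randomized | $\Theta(dL)$ | Theorem 4.1 |
| Preemptive | deterministic | $\Theta(\Lambda)$ | Theorem 4.1 |
| Non-preemptive | randomized | $\Theta\big(T^{\frac1{C+1}}(dW/C)^{\frac C{C+1}}\big)\pm O_{\mathcal H}(d)$ | Theorem 5.1 |
| Non-preemptive | deterministic | between the row above and $O\big(T^{\frac1{C+1}}\Lambda^{\frac C{C+1}}\big)$ | Theorem 5.1 |
| Non-preemptive, $C=1$ | randomized | $\Theta\big(\min\{T,\min_k(dA_k+\sqrt{dkT})\}\big)$ | Theorem 5.3 |

*Table 1: Mistake bounds for an arbitrary class.*

**A trichotomy.** Theorem 2.5 gives $\ln N(\tau)=W\ln\tau+O_{\mathcal H}(1)$. Fixing $\mathcal H,d,C$ and letting $T$ grow yields Table 2. The deterministic non-preemptive rates are those of the first column, except for a possible logarithmic factor in the middle row.

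| Class | $M^{\rm rand}_{\rm np}$ | $M^{\rm det}_{\rm p}$ | $M^{\rm rand}_{\rm p}$ |
|---|---|---|---|
| $L<\infty$, $W=0$ (finite eluder dimension) | $1$ | $1$ | $1$ |
| $L<\infty$, $W\ge1$ | $T^{1/(C+1)}$ | $\log T$ | $1$ |
| $L=\infty$ | $T$ | $T$ | $T$ |

*Table 2: The possible rates in $T$.*

Thus finite Littlestone dimension no longer guarantees a finite mistake bound. Without preemption, each additional slot changes the exponent. With preemption, two slots beat every fixed non-preemptive capacity $C\le d$.

**Optimal capacities.** Let $n=T/(dL)$ and $\lambda=1+\frac{\ln n}C$. Table 3 gives the worst case over classes of dimension at most $L$. Its last column is the capacity needed to recover the unconstrained bound $O(dL)$ for large $n$, as long as this capacity is below order $d$.

| Framework | Player | Worst-case mistake bound | Optimal capacity |
|---|---|---|---|
| Preemptive | randomized | $\Theta(dL)$ | $\Theta(1)$ |
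| Preemptive | deterministic | $\Theta(dL\lambda)$ | $\Theta(\log n)$ |
| Non-preemptive | randomized | $\Theta\big(dL(1+n^{\frac1{C+1}}/C)\big)$ | $\Theta(\log n/\log\log n)$ |
| Non-preemptive | deterministic | $\Theta\big(dL\,n^{\frac1{C+1}}\lambda^{\frac C{C+1}}\big)$ | $\Theta(\log n)$ |

*Table 3: Worst-case bounds for $L\ge2$ (Theorem 5.2).*

### 1.3 Technique Highlights

Section 2 gives two structural results. The first converts star rank $W$ into a learner with $W$ mistakes and finitely many abstentions. The second finds, in a finite class, a star of some size $q$ whose petals each hold a $q^{-O(1)}$ fraction of the class. Because this loss is only polynomial, a lower bound for one star becomes a tight lower bound for every class.

Section 3 keeps scheduling separate from learning, as in [RAR25]. One theorem derandomizes both of our schedulers. It simulates a predictor of the unseen labels and chooses each coin so that this predictor cannot accumulate many unchecked disagreements with the player.

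The non-preemptive lower bounds use a *ladder* of $C+1$ levels. Each time the player tracks a decoy, the adversary climbs one level, and at the top no slot is free. At each level the player must eventually track the decoy, since it might be the instance on which the player is wrong.

## 2 Growth, Stars and Abstentions

**Fact 2.1.**

(a) Among any $d+1$ consecutive rounds, at most $C$ have their labels revealed.

(b) All four minimax values are at least $\frac12\min\{T,dL\}$.

**Definition 2.2.** Let $N(V,0)=\mathbb I(V\ne\emptyset)$ and
$$N(V,\tau)=\max_x\big[N(V_{x\to0},\tau-1)+N(V_{x\to1},\tau-1)\big].$$
The *sequential growth function* is $N(\tau)=N(\mathcal H,\tau)$.

Equivalently, $N(\tau)$ is the largest number of root-to-leaf paths that $\mathcal H$ realizes in a binary tree of instances of depth $\tau$. It is non-decreasing, it is at most $2^\tau$, and $N(\tau+\tau')\le N(\tau)N(\tau')$.

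**Definition 2.3.** A *star* of size $q\ge2$ in a class $V$ is a list $(x_i,y_i)_{i\in[q]}$ whose *petals*
$$V_i=\{h\in V: h(x_i)\ne y_i\text{ and }h(x_j)=y_j\text{ for all }j\ne i\}$$
are all non-empty. We call $y_i$ the *default label* of $x_i$.

Set $\mathrm{rk}_q(\emptyset)=-1$ and $\mathrm{rk}_q(V)\ge0$ for $V\ne\emptyset$. Set $\mathrm{rk}_q(V)\ge k+1$ if $V$ has a star of size $q$ whose petals all have $\mathrm{rk}_q\ge k$. The *star rank* is $W=\min_{q\ge2}\mathrm{rk}_q(\mathcal H)$.

The list $(x,0),(x,1)$ is a star whenever $x$ splits $V$. It follows that $\mathrm{rk}_2(\mathcal H)=L$, so $W\le L$. When $q\ge3$, the instances of a star are distinct. Finite classes have $W=0$. The subsets of size at most $k$ of an infinite set have $W=L=k$.

**Definition 2.4.** A *$(k,A)$-learner* is a deterministic online learner with immediate feedback and outputs in $\{0,1,\bot\}$. On every sequence labelled by a member of the class, it outputs a wrong bit at most $k$ times and outputs $\bot$ (abstains) at most $A$ times. Let $A_k$ be the least $A$ for which $\mathcal H$ has such a learner, or $\infty$ if there is none.

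The Standard Optimal Algorithm (SOA) of [Lit88] is an $(L,0)$-learner. The number $A_0$ is the combinatorial eluder dimension [LKFS22].

**Theorem 2.5.** If $L<\infty$, then $W=\min\{k:A_k<\infty\}$. Moreover,
$$N(\tau)\le2^{A_k}\sum_{i\le k}\binom\tau i\ \text{ for every }k,\qquad N(\tau)\ge\lfloor\tau/W\rfloor^W\ \text{ if }W\ge1.$$

**Lemma 2.6 (Heavy stars).** Let $\mu$ be the uniform distribution on a finite class $U$, and let $\ell\ge2$. Given at most $\ell$ examples $(x_i,y_i)$, put $D_i=\{h\in U:h(x_i)\ne y_i\}$. Suppose that $\mu(D_i)\le3/4$ for all $i$ and $\mu(\bigcup_iD_i)\ge1/2$. Then $U$ has a star of some size $q\le\ell$ whose petals each have measure at least $q^{-17}$.

The proofs are in Appendix B.

## 3 Scheduling, Learning and Derandomization

Our players predict with a base learner, which they update by the following **lazy rule**. When $y_s$ is revealed, feed $(x_s,y_s)$ to the learner if its output in round $s$ differed from $y_s$ and it has not been fed since round $s$ began.

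### 3.1 Responsive Schedulers

A *coin scheduler* with bias $p\in(0,1)$ determines the tracking set from independent coins $c_1,c_2,\ldots\sim\mathrm{Ber}(p)$. It uses $c_t$ from round $t$ on, and admits $t$ only if $c_t=1$. Let it run past round $T$, let $Z_t$ indicate that $y_t$ is eventually revealed, and write $Z(J)=\sum_{s\in J}Z_s$.

**Definition 3.1.** A coin scheduler is *$(\eta,B)$-responsive* if the expected number of full rounds in $[T]$ is at most $B$ and, whenever $t$ is not full and $J\subseteq[t-1]$,
$$\mathbb E[Z_t2^{-Z(J)}\mid c_1,\dots,c_{t-1}]\ge\eta\,\mathbb E[2^{-Z(J)}\mid c_1,\dots,c_{t-1}].$$

> **Scheduler 1 (Bernoulli, non-preemptive [RAR25]).** Admit $t$ if $c_t=1$ and $|S|<C$.
>
> **Scheduler 2 (Lanes, preemptive).** Let $p=1/\lceil d/(C-1)\rceil$. The lane of a round is its residue modulo $C-1$. If $c_t=1$, admit $t$, and in step 4 delete any older round of the same lane.

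**Lemma 3.2.** Scheduler 1 is $(p,\,T(edp/C)^C)$-responsive. Scheduler 2 is $(C/(9d),\,0)$-responsive and has $p\le C/d$.

### 3.2 Derandomization

**Theorem 3.3.** Given an $(\eta,B)$-responsive scheduler with bias $p$, there is a deterministic player in the same framework that makes at most
$$B+\frac2\eta\Big(6\ln N(\lceil pT\rceil)+C(L+1)\Big)$$
mistakes.

The growth function is evaluated at the expected number of admissions, not at $T$. This is what makes the bound tight at every horizon. Appendix C contains the player and the proofs.

## 4 Mistake Bounds for Preemptive Scheduling

**Theorem 4.1 (Preemptive).** For every class and every $T\ge dL$,
$$M^{\rm rand}_{\rm p}=\Theta(dL),\qquad M^{\rm det}_{\rm p}=\Theta(\Lambda).$$

The upper bounds use Scheduler 2. For the lower bound, we show that a star of size $q$ forces $\Omega(\frac dC\log q)$ mistakes. By Lemma 2.6, it costs only $O(\log q)$ of the $\log N$ bits available. See Appendix D.

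## 5 Mistake Bounds for Non-Preemptive Scheduling

Write $R_k=T^{1/(C+1)}(dk/C)^{C/(C+1)}$.

**Theorem 5.1 (Non-preemptive).** For every class and every $T\ge dL$,
$$\frac{R_W}{16}-\frac{dW}4\ \le\ M^{\rm rand}_{\rm np}\ \le\ \min_{k\ge0}\big\{6R_k+3d(k+A_k)\big\},$$
$$M^{\rm det}_{\rm np}\le\min\big\{3dA_0,\ 34\,T^{1/(C+1)}\Lambda^{C/(C+1)}\big\}.$$

By Theorem 2.5 we may take $k=W$, which gives the third row of Table 1.

**Theorem 5.2 (Worst case).** Let $L\ge2$ and $T\ge dL$. The suprema of the four minimax values over classes of Littlestone dimension at most $L$ are as stated in Table 3.

In particular, some class of dimension two needs the logarithmic factor in the deterministic bound. Singletons do not need it (Remark E.5).

**Theorem 5.3 (One slot).** For $C=1$, every class and every $T$,
$$M^{\rm rand}_{\rm np}=\Theta\Big(\min\Big\{T,\ \inf_{k\ge0}\big(dA_k+\sqrt{dkT}\big)\Big\}\Big).$$

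Letting $T\to\infty$ gives $\Theta(dA_0)$. With a single slot, the eluder dimension therefore takes the place of the Littlestone dimension. All three theorems are proved in Appendix E.

## 6 Discussion and Future Work

When the stream can react to the tracking set, the cost of limited capacity depends on the class through its growth function and its star rank. Preemption replaces a polynomial cost by a logarithmic one, and preemption together with randomization removes the cost.

Three questions remain. First, for $C\ge2$ our non-preemptive bound for an individual class has an additive term that may dominate at short horizons. Second, the logarithmic factor for deterministic non-preemptive players is determined in the worst case but not class by class. Third, our players are not computationally efficient in general. Our results concern realizable binary labels, and they do not settle the small-capacity question of [RAR25] for regret against oblivious losses.

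## References

- [ABD+21] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. STOC 2021.
- [Bha21] S. Bhaskar. Thicket density. J. Symbolic Logic, 2021.
- [BPS09] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT 2009.
- [CM25] Z. Chase, I. Mehalel. Deterministic apple tasting. COLT 2025.
- [DS87] P. Dietz, D. Sleator. Two algorithms for maintaining order in a list. STOC 1987.
- [ES73] P. Erdős, J. Selfridge. On a combinatorial game. J. Combin. Theory A, 1973.
- [HKMV24] S. Hanneke, A. Karbasi, S. Moran, G. Velegkas. Universal rates for active learning. NeurIPS 2024.
- [HLL00] D. Helmbold, N. Littlestone, P. Long. Apple tasting. Information and Computation, 2000.
- [HY15] S. Hanneke, L. Yang. Minimax analysis of active learning. JMLR, 2015.
- [HY21] S. Hanneke, L. Yang. Toward a general theory of online selective sampling. AISTATS 2021.
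- [KPW92] J. Komlós, J. Pach, G. Woeginger. Almost tight bounds for ε-nets. Discrete Comput. Geom., 1992.
- [LAR24] Z. Liu, I. Attias, D. M. Roy. Sequential probability assignment with contexts. NeurIPS 2024.
- [Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
- [LKFS22] G. Li, P. Kamath, D. Foster, N. Srebro. Understanding the eluder dimension. NeurIPS 2022.
- [Mes05] C. Mesterharm. On-line learning with delayed label feedback. ALT 2005.
- [One27] One slot for delayed expert feedback: calibrating requests with duration signals. arXiv:2612.47656.
- [RAR25] A. Ryabchenko, I. Attias, D. M. Roy. Capacity-constrained online learning with delays: scheduling frameworks and regret trade-offs. arXiv:2503.19856.
- [RAR26] A. Ryabchenko, I. Attias, D. M. Roy. Capacity-constrained online convex optimization with delayed feedback. arXiv:2606.11711.
- [RSRT24] V. Raman, U. Subedi, A. Raman, A. Tewari. Apple tasting: combinatorial dimensions and minimax rates. COLT 2024.
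- [SZB10] A. Sayedi, M. Zadimoghaddam, A. Blum. Trading off mistakes and don't-know predictions. NeurIPS 2010.
- [WS26] B. Wang, O. Simeone. Capacity-constrained delayed feedback for online conformal risk control. arXiv:2611.17059.
- [XYS26] A. Xiang, Y. Yang, Y. Shen. Beyond peak backlog: conditional energy and temporal geometry in capacity-constrained delayed bandit optimization. arXiv:2608.16216.
- [ZC16] C. Zhang, K. Chaudhuri. The extended Littlestone's dimension for learning with mistakes and abstentions. COLT 2016.

## A Additional Related Work

**Capacity constraints.** Work after [RAR25] treats convex losses [RAR26], bandit convex optimization [XYS26], conformal risk control [WS26], and experts with one slot [One27]. To our knowledge, mistake bounds for general classes have not been studied under this constraint.

**Learning from few labels.** Selective sampling limits the total number of labels [HY21]. In apple tasting, a label is seen only after a positive prediction [HLL00]. The closest results to ours are the $1,\sqrt T,T$ trichotomy for apple tasting [RSRT24] and its deterministic version, which holds up to a logarithmic factor [CM25]. The effective width of [RSRT24] plays a role like that of $W$. Our non-preemptive player follows [HLL00] in checking confident predictions at random. Neither model has a tracking set, so neither has an analogue of preemption or of the exponents $1/(C+1)$ for $C\ge2$.

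**Combinatorial parameters.** The trade-off between mistakes and abstentions comes from [SZB10, ZC16]. Stars come from [HY15], and infinite trees of stars appear in [HKMV24]. The case $W=0$ of Theorem 2.5 is due to [LKFS22], whose Ramsey argument we iterate. Bhaskar [Bha21] identified the growth exponent of $N$ with Shelah's $\omega$-rank. So $W$ is a known invariant, and what is new is its role in learning.

**Borrowed tools.** Theorem 3.3 combines the method of conditional expectations [ES73] with normalized maximum likelihood (see [LAR24] for the contextual form). Simulating a learner on guessed labels goes back to [BPS09], and doing so on a subsample is related to the fractional covers of [ABD+21]. Lemma D.1 adapts the standard cup-game adversary [DS87]. Lemma E.3 is a variant of the $\varepsilon$-net lower bound of [KPW92].

## B Growth, Stars and Abstentions: Proofs

*Proof of Fact 2.1.* (a) A round in $[u-d,u]$ whose label is revealed lies in $S$ after step 2 of round $u$.

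(b) Let the target follow a uniformly random path in a shattered tree of depth $\min\{L,T\}$. Show each instance on the path $d$ times in a row. No label of an instance arrives while it is being shown. So each of the first $\min\{T,dL\}$ predictions is wrong with probability $1/2$. ∎

*Proof of Theorem 2.5.*

**Step 1: unions.** Suppose that each of $r$ classes has a $(k,A)$-learner. Then their union has a $(k,r(k+A+1))$-learner. Run all $r$ learners, and retire one when it exceeds either budget. Output a bit if all remaining learners output that bit, and abstain otherwise.

The learner whose class contains the target is never retired, so there are at most $k$ mistakes. At each abstention some remaining learner errs or abstains, and each learner does so at most $k+A+1$ times.

**Step 2: $A_W<\infty$.** Fix $q$ with $\mathrm{rk}_q(\mathcal H)=W$. By Ramsey's theorem there is an $m$ such that every red–blue colouring of the pairs of $[m]$ has a red clique of size $q$ or a blue clique of size $2^{L+1}$. Set $a_0=m$ and $a_k=m+2^m(a_{k-1}+k)$. We show by induction on $k$ that every $V\subseteq\mathcal H$ with $\mathrm{rk}_q(V)\le k$ has a $(k,a_k)$-learner.

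Call a class *thin* if it is a union of at most $2^m$ classes with $\mathrm{rk}_q\le k-1$. For $k=0$, thin means empty. The learner keeps a class $U$ containing the target, initially $V$, and treats an instance $x$ as follows.

- If $U_{x\to1-y}$ is thin for some $y$, it outputs $y$. If this is a mistake, then $k\ge1$ and the target lies in a thin class. It then switches to the $(k-1,2^m(a_{k-1}+k))$-learner given by induction and Step 1.
- Otherwise it abstains and replaces $U$ by $U_{x\to y}$, where $y$ is the true label.

It remains to rule out $m$ abstentions before the switch. Suppose they occur, on $(x_1,y_1),\dots,(x_m,y_m)$. For each $i$, the class
$$\{h\in V:h(x_j)=y_j\text{ for }j<i,\ h(x_i)\ne y_i\}$$
is not thin. Splitting it by the labels of $x_1,\dots,x_m$ gives a cell $V_i'$ with $\mathrm{rk}_q(V'_i)\ge k$.

Colour a pair $i<j$ red if $V_i'$ labels $x_j$ by $y_j$, and blue otherwise. A red clique of size $q$ is a star whose petals contain the cells, which contradicts $\mathrm{rk}_q(V)\le k$. On a blue clique, $V'_i$ disagrees with $y_j$ exactly when $j\ge i$. Binary search among these $2^{L+1}$ cells shatters a tree of depth $L+1$, which is again a contradiction.

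**Step 3: $A_k<\infty$ implies $W\le k$.** Take a $(k,A_k)$-learner and $q=A_k+2$. In a star of size $q$, show $x_1,x_2,\dots$ with their default labels until the learner outputs a bit. This happens at some $i\le q-1$. Give the opposite label.

All labels given so far agree with the whole of petal $i$ or the whole of petal $q$. Continuing inside that petal forces $\mathrm{rk}_q(\mathcal H)\ge W$ mistakes in total.

**Step 4: growth.** Run a $(k,A_k)$-learner along a realized path of a tree. The path is determined by the positions of the mistakes and the labels at the abstentions, which gives the upper bound. For the lower bound, let $q=\lfloor\tau/W\rfloor$; we may assume $q\ge2$. The tree that queries all instances of a star and then recurses in each petal has depth $qW\le\tau$ and at least $q^W$ realized paths. ∎

*Proof of Lemma 2.6.* If some $\mu(D_i)\ge2^{-15}$, the star $(x_i,0),(x_i,1)$ works. Assume not.

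Order the examples greedily, so that each $E_i=D_i\setminus\bigcup_{l<i}D_l$ has the largest possible measure $g_i$. Then $g_1\ge g_2\ge\cdots$. Choose $k$ to maximize $k^2g_k$. Since
$$\tfrac12\le\sum_ig_i\le k^2g_k\,\pi^2/6,$$
we have $k^2g_k>0.3$. As $g_k<2^{-15}$, this gives $k>64$.

Let $j=\lceil k/2\rceil$ and $I=\{j,\dots,k\}$. The choice of $k$ gives $g_j\le4g_k$. The sets $E_i$, $i\in I$, are disjoint and avoid $D_1,\dots,D_{j-1}$. By the greedy order, every $l\in I$ therefore satisfies
$$\sum_{i\in I}\mu(E_i\cap D_l)\le g_j\le4g_k.$$

Keep each index of $I$ independently with probability $1/16$. Call a kept index $i$ *bad* if the sum of $\mu(E_i\cap D_l)$ over the other kept indices $l$ exceeds $g_k/2$. By Markov's inequality, the expected number of bad indices is at most
$$\frac2{g_k}\cdot\frac{4g_k|I|}{256}=\frac{|I|}{32}.$$
So in some outcome at least $|I|/32\ge k/64$ kept indices are not bad. Take $q=\lceil k/64\rceil\ge2$ of them. They form a star in which each petal has measure at least
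$$g_k/2\ge0.15/(64q)^2\ge2^{-15}q^{-2}\ge q^{-17}.\qquad∎$$

## C Scheduling and Derandomization: Proofs

**Lemma C.1.** Suppose the player predicts with SOA under the lazy rule. Then at most $C(L+1)$ of its mistakes occur in rounds that are revealed or remain in $S$ at the end.

*Proof.* SOA is fed only examples on which it currently errs, so it is fed at most $L$ times. If a mistake in round $s$ is revealed, SOA is fed in some round $u\in[s,s+d]$. By Fact 2.1(a), each $u$ accounts for at most $C$ such rounds. At most $C$ further rounds remain in $S$. ∎

*Proof of Lemma 3.2.* For Scheduler 1, $Z(J)$ is determined by $c_1,\dots,c_{t-1}$, and $Z_t=c_t$ if $t$ is not full. A full round requires $C$ ones among the previous $d$ coins. This has probability at most $\binom dCp^C\le(edp/C)^C$.

Scheduler 2 begins each round with at most one round per lane, so no round is full. Let $b=\lfloor(d-1)/(C-1)\rfloor$, so that $p=1/(b+1)\le C/d$. Then $Z_t=1$ exactly when $c_t=1$ and the next $b$ coins of the same lane are zero. This has probability
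$$p(1-p)^b\ge\frac1{e(b+1)}\ge\frac C{9d},$$
since $b+1\le3d/C$.

Condition on $c_1,\dots,c_{t-1}$, and let $s<t$ be in the lane of $t$. Either $Z_s$ is already determined, or $Z_t=1$ forces $Z_s=0$. The other lanes are independent of this lane. So conditioning on $Z_t=1$ cannot decrease the mean of $2^{-Z(J)}$. ∎

*Proof of Theorem 3.3.* Put $\tau=\lceil pT\rceil$, $\nu=\ln N(\tau)$ and $\theta=1/(1-\eta/2)$. Definition 3.1 with $t=1$ gives $\eta\le p$, so $\eta/2\le\ln\theta\le p$.

**A forecaster.** Its state $(V,u)$ starts at $(\mathcal H,\tau)$. On $x$, it gives the label $y$ probability proportional to $N(V_{x\to y},u-1)$. This probability is at least $N(V_{x\to y},u-1)/N(V,u)$. *Storing* $(x,y)$ changes the state to $(V_{x\to y},u-1)$, or resets it to $(\mathcal H,\tau)$ if $u=1$.

The probabilities telescope between resets. So on any $a$ stored examples labelled by $h^*$, the total logarithmic loss is at most $(1+a/\tau)\nu$.

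**The player.** It predicts with SOA under the lazy rule and runs the scheduler on coins of its own choosing. To choose them, it considers the following random process, called the *shadow*. In round $t$, the shadow:

1. draws a guess $g_t$ from its forecaster;
2. *flags* $t$ if $t$ is not full and $g_t\ne\hat y_t$;
3. tosses a private coin $c_t'\sim\mathrm{Ber}(p)$, and stores $(x_t,g_t)$ if $c_t=1$ or $c'_t=1$.

Let $J_t$ be the set of rounds flagged up to $t$, and let $\mathbb E_{\rm sh}$ average over the shadow's randomness. Let $\mathbb E_t$ average over fresh $\mathrm{Ber}(p)$ coins $c_{t+1},c_{t+2},\dots$, with $c_1,\dots,c_t$ fixed. Let $F$ be the number of full rounds in $[T]$ and $H=\sum_{t\le T}c_t$. Define
$$\Phi_t=\mathbb E_{\rm sh}\Big[\theta^{|J_t|}\,\mathbb E_t2^{-Z(J_t)}\Big],\qquad\Psi_t=\ln\Phi_t+\mathbb E_t\Big[F\ln\theta+\frac{2\nu H}\tau\Big].$$
After predicting, the player chooses the value of $c_t$ that minimizes $\Psi_t$. This rule is deterministic.

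**The potential does not increase.** The law of $J_t$ does not depend on $c_t$. For a moment, draw $c_t$ from $\mathrm{Ber}(p)$.

If $t$ is not flagged, the term inside $\mathbb E_{\rm sh}$ is unchanged on average. If $t$ is flagged, then $2^{-Z_t}=1-Z_t/2$, so by responsiveness its average is multiplied by at most $\theta(1-\eta/2)=1$. Thus the average of $\Phi_t$ is at most $\Phi_{t-1}$.

By Jensen's inequality, the average of $\Psi_t$ is at most $\Psi_{t-1}$, and so is its minimum. Hence
$$\Psi_T\le\Psi_0\le B\ln\theta+2\nu.\tag{1}$$

**The potential bounds the mistakes.** Fix the completed run, and let $M$ be its number of mistakes. Call the shadow *honest* if all its stored guesses are correct, and let $E$ be its total number of wrong guesses.

A mistake in a round that is not full is flagged unless the shadow is also wrong. So $|J_T|\ge M-F-E$. An honest shadow guesses correctly in every admitted round, so every admitted round that it flags is a mistake of the player. By Lemma C.1,
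$$\Phi_T\ge\theta^{M-F}\,2^{-C(L+1)}\,\mathbb E_{\rm sh}\big[\theta^{-E}\,\mathbb I(\text{honest})\big].\tag{2}$$

Let $\pi_t$ be the probability that the forecaster gives to $y_t$ when all earlier stored labels are correct. The run is fixed, so $\pi_t$ depends only on $c'_1,\dots,c'_{t-1}$. Put
$$G=\mathbb E_{c'}\sum_{t\text{ stored}}\ln\frac1{\pi_t}\le\Big(1+\frac{H+pT}\tau\Big)\nu\le\Big(2+\frac H\tau\Big)\nu.$$
Since $c'_t$ is independent of $\pi_t$,
$$p\,\mathbb E_{c'}\sum_t(1-\pi_t)=\mathbb E_{c'}\sum_tc_t'(1-\pi_t)\le G.$$
The weighted AM–GM inequality gives $\pi+(1-\pi)/\theta\ge\theta^{-(1-\pi)}$. With Jensen's inequality and $\ln\theta\le p$, we obtain
$$\mathbb E_{\rm sh}\big[\theta^{-E}\mathbb I(\text{honest})\big]=\mathbb E_{c'}\prod_{t\text{ stored}}\pi_t\prod_{t\text{ not stored}}\Big(\pi_t+\frac{1-\pi_t}\theta\Big)\ge e^{-2G}.$$

Substituting in (2) gives $\Psi_T\ge M\ln\theta-C(L+1)-4\nu$. Combine this with (1) and $\ln\theta\ge\eta/2$. ∎

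## D Preemptive Scheduling: Proofs

In this appendix, $b=\lfloor(d+1)/(2C)\rfloor$, so that $d/(4C)\le b\le d/C$.

**Lemma D.1 (One star).** Consider a deterministic player at any point of the game. Suppose that $U\subseteq\mathcal H$ agrees with the labels of all instances shown so far and has a star of size $q$. Then there are a petal and a continuation of at most $2bq$ rounds, using only instances of the star, on which the player makes at least $\frac b8\log_2q$ mistakes for every target in that petal.

*Proof.* Let $\sigma=\lfloor\log_2q\rfloor\ge\frac12\log_2q$. It suffices to force $b\sigma/4$ mistakes.

If $\sigma<4C$, show $x_1$ for $b\lceil\sigma/2\rceil\le d+1$ rounds. All these predictions are made before any of their labels arrives. The first two petals label $x_1$ differently, so one of them makes at least half of the predictions wrong.

Suppose $\sigma\ge4C$. Put $K=\lfloor\log_2(q/(4C))\rfloor\ge\sigma/2$ and $n_i=2C(2^{K+1-i}-1)$, so that $n_0\le q$. Reveal default labels for instances of the star. In pass $i=0,\dots,K-1$, take $n_i$ instances of the star that appeared in all earlier passes and have had no label revealed. Show each of them $b$ times.

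By Fact 2.1(a), the number of labels revealed during pass $i$ is at most
$$C\lceil bn_i/(d+1)\rceil\le n_i/2+C.$$
So at least $n_i/2-C=n_{i+1}$ instances survive it. The passes take at most $8Cb2^K\le2bq$ rounds.

Two instances survive all passes. Both of their petals agree with every revealed label, and the two petals differ on the $bK$ rounds that show the first survivor. One of them gives at least $bK/2\ge b\sigma/4$ mistakes. ∎

*Proof of Theorem 4.1.*

**Upper bounds.** Run SOA under the lazy rule with Scheduler 2, and fix the adversary's randomness. Whether round $t$ is a mistake is determined by $c_1,\dots,c_{t-1}$. Given these coins, $Z_t=1$ with probability at least $C/(9d)$. Lemma C.1 then gives $M^{\rm rand}_{\rm p}\le9d(L+1)$, and Fact 2.1(b) matches this.

Theorem 3.3 and Lemma 3.2 give $M^{\rm det}_{\rm p}\le108\Lambda$.

**Deterministic lower bound.** We show that, for every $\tau\ge1$, the adversary can force $\frac b{272}\log_2N(\tau)$ mistakes within $6b\tau$ rounds.

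Let $\nu=\log_2N(\tau)\in[1,\tau]$ and $\ell=\lceil2\tau/\nu\rceil$, so that $2\le\ell\le3\tau/\nu$. Start with a tree of depth $\tau$ and a set $U$ of $2^\nu$ hypotheses that follow distinct paths in it.

While $|U|\ge2$, walk down from the current root, always taking the label preferred by at least half of the remaining hypotheses. Stop after $\ell$ steps, or as soon as at most half of $U$ remains. At a leaf only one hypothesis remains, so the walk stops inside the tree. There are two cases.

- *More than half remains.* Replace $U$ by the remaining hypotheses and the tree by the subtree reached. No rounds are played. This happens at most $\tau/\ell\le\nu/2$ times.
- *At most half remains.* More than a quarter remains, so the examples on the walk satisfy the assumptions of Lemma 2.6. Play Lemma D.1 on the resulting star and replace $U$ by the chosen petal.

In both cases $U$ stays constant on all instances shown, so any member of the final $U$ can serve as the target.

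A star of size $q$ divides $|U|$ by at most $q^{17}$, and the first case divides it by at most $2^{\nu/2}$ in total. So by the time $|U|=1$, the stars played satisfy $\sum\log_2q\ge\nu/34$. Stop as soon as this inequality holds. At most $\lceil\nu/34\rceil\le\nu$ stars have been played, in at most $2b\ell\nu\le6b\tau$ rounds. They force at least $b\nu/272$ mistakes.

Now take $\tau=\lfloor T/(6b)\rfloor$. If $\tau\ge1$, then $\lceil CT/d\rceil\le24\tau$, and submultiplicativity gives $\ln N(\lceil CT/d\rceil)\le24\ln N(\tau)$. If $\tau=0$, then $CT/d<6$ and $\Lambda=O(dL)$. In both cases, combining with Fact 2.1(b) gives $M^{\rm det}_{\rm p}=\Omega(\Lambda)$. ∎

## E Non-Preemptive Scheduling: Proofs

### E.1 Upper Bounds in Theorem 5.1

Take a $(k,A)$-learner under the lazy rule, and predict $0$ when it abstains. Toss $c_t\sim\mathrm{Ber}(p)$. If $t$ is not full, track it when $c_t=1$ or the learner abstains.

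Call a round *informative* if the learner's output differs from the label. The first tracked informative round played with a given state of the learner is a *trigger*. Exactly the triggers are fed to the learner, each $d$ rounds later unless the game ends first. So at most $k$ triggers are wrong bits, and at most $A$ are abstentions.

Call $t$ *quiet* if there is no trigger in $[t-2d,t-1]$. At most $2d(k+A)$ rounds are not quiet. A mistake in a quiet round is of one of three kinds.

- *The round is full.* A tracked abstention in round $s$ implies a trigger in $[s-d,s]$. So every member of $S$ was admitted by its coin. The expected number of such rounds is at most $T(edp/C)^C$.
- *The round is not full and the learner abstains.* It is then a trigger, so there are at most $A$ such rounds.
- *The round is not full and the learner outputs a wrong bit.* This is determined before $c_t$ is tossed, and the round becomes a trigger with probability $p$. The expected number of such rounds is at most $k/p$.

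If $k=0$, the third kind never occurs. Taking $p=0$ gives a deterministic player with at most $3dA$ mistakes.

If $1\le k\le T$, let $u=e^{C/(C+1)}R_k$ and $p=k/u\le1$. Then $k/p=T(edp/C)^C=u$, so the total is at most $6R_k+3d(k+A)$. If $k>T$, this bound is trivial.

For the remaining deterministic bound we may assume $T\ge\Lambda$, since otherwise it exceeds $T$. Let $r=(T/\Lambda)^{1/(C+1)}$. Theorem 3.3 for Scheduler 1 with $p=C/(edr)$ gives at most
$$Tr^{-C}+33r\Lambda=34\,T^{1/(C+1)}\Lambda^{C/(C+1)}$$
mistakes. ∎

### E.2 The Ladder and the Lower Bound in Theorem 5.1

From now on $b=\lfloor d/C\rfloor\ge d/(2C)$. The *ladder* assigns a level to each round. It starts at level $0$ and climbs one level after every tracked round. After $b$ consecutive untracked rounds at a positive level, it falls back to level $0$.

**Lemma E.1.** No round at level $C$ is tracked. Moreover, consider any prefix of the game, and let $T_l$ be its number of rounds at level $l$. Then at most $1+\frac1b\sum_{l>j}T_l$ of its rounds at level $j$ are tracked.

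*Proof.* Suppose an ascent begins with a tracked round $s$ at level $0$. Its rounds at level $C$ occur by time $s+Cb\le s+d$. Its $C$ tracked rounds are then all still in $S$.

An ascent has at most one tracked round at level $j$. Every ascent that has one, except possibly the last, ends with $b$ rounds at a higher level. ∎

**Lemma E.2.** Let the target be the indicator of a point $I$ drawn uniformly from $T+2$ points. For every randomized non-preemptive player, some adversary forces at least
$$\frac b4\Big[\Big(1+\frac T{4b}\Big)^{1/(C+1)}-1\Big]$$
expected mistakes.

*Proof.* Let $M$ be the largest expected number of mistakes that can be forced, and let $m>4M$.

**The null adversary.** It runs the ladder, and each level holds a point that is shown in the rounds of that level. A point is discarded once it is tracked. When a round is to be played at a level with no point, the adversary draws one uniformly from the unused points other than $I$. All labels are $0$.

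Number the points in the order drawn, and let $s_i$ be the number of rounds that show point $i$. Let $\mu_i$ be the conditional mean of $s_i$ given the transcript just before point $i$ is drawn. Let $\kappa$ be the first $i$ with $\mu_i>m$, or $\infty$ if there is none. Probabilities below refer to the null adversary.

**The alternative adversary.** It acts in the same way, except that it uses $I$ as point $\kappa$. Against either adversary, symmetry shows that each new point is uniform over the unused points, given everything the player has seen. So the two transcripts have the same law up to and including the round in which point $\kappa$ is tracked.

Each showing of point $\kappa$ is therefore a mistake against exactly one of the two adversaries. Hence
$$2M\ge\mathbb E[s_\kappa\mathbb I(\kappa<\infty)]\ge m\,\mathbb P(\kappa<\infty),$$
which gives $\mathbb P(\kappa=\infty)\ge1/2$.

**Counting rounds.** Cut the game just before point $\kappa$ is drawn. In this prefix, let $T_j$ and $P_j$ be the numbers of rounds and of points at level $j$.

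Whether point $i$ counts towards $P_j$ is determined just before it is drawn, and if it counts then $\mu_i\le m$. So $\mathbb ET_j\le m\,\mathbb EP_j$. All points of a level except the last have been tracked, so Lemma E.1 gives $P_j\le2+\frac1b\sum_{l>j}T_l$.

Put $u_j=2b+\sum_{l\ge j}\mathbb ET_l$. The two inequalities give $u_j\le(1+m/b)u_{j+1}$. Also $u_{C+1}=2b$ and $u_0\ge2b+T/2$. Thus
$$(1+m/b)^{C+1}\ge1+\frac T{4b}.$$
Let $m$ decrease to $4M$. ∎

To prove the lower bound in Theorem 5.1, we may assume $W\ge1$. Let $T'=\lfloor T/W\rfloor\ge T/(2W)$, and take a tree of stars of size $T'+2$ and depth $W$. Draw independent uniform petal indices $I_1,\dots,I_W$, and fix a target in the final petal.

Phase $i$ lasts $T'$ rounds and uses the star reached by $I_1,\dots,I_{i-1}$. Condition on these indices and on the earlier transcript. Then $I_i$ is uniform and independent of the player's coins, and the labels still pending from earlier phases are fixed. After renaming the default labels as $0$, Lemma E.2 applies to the phase.

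Summing over phases and averaging over the target gives
$$M^{\rm rand}_{\rm np}\ge\frac{Wb}4\Big[\Big(\frac T{8Wb}\Big)^{1/(C+1)}-1\Big]\ge\frac{R_W}{16}-\frac{dW}4.\qquad∎$$

### E.3 The Logarithmic Factor and Theorem 5.2

**Lemma E.3.** For each $a\ge1$, there are a set $X_a$ of $2^{9(a+1)}$ points and a family of $a$-subsets of it, called edges, with two properties. Distinct edges share at most one point. Every subset containing at least half of $X_a$ contains an edge.

*Proof.* Let $f=8^{a+1}$ and $X_a=\mathbb F_f^3$. From each affine line, independently choose a uniform $a$-subset as an edge. The first property holds because two lines share at most one point.

Fix $U$ with $|U|\ge f^3/2$. Each of at least $f^2$ directions partitions $X_a$ into $f^2$ lines, and at least a third of these contain $f/4$ or more points of $U$. The edge of such a line lies in $U$ with probability at least $((f/4-a)/f)^a\ge8^{-a}=8/f$.

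So $U$ contains no edge with probability at most $e^{-8f^3/3}<2^{-f^3}$. A union bound over $U$ finishes the proof. ∎

Take countably many disjoint copies of each $X_a$, called *blocks*. Let $\mathcal K$ consist of the zero function and the indicators of all edges. Its Littlestone dimension is at most $2$. Indeed, a learner that predicts $0$ on points not known to be positive has identified the edge after two mistakes.

For every $v\ge1$, there is a block of size between $v$ and $2^{18}v$ with $a\ge(\ln v)/13$. To see this, take the least $a\ge1$ with $2^{9(a+1)}\ge v$.

**Lemma E.4.** Let $c_0=2^{26}$ and $r\ge e$. If $T\ge d(c_0r)^{C+1}\ln r$, then $M^{\rm det}_{\rm np}\ge\frac14dr\ln r$ for the class $\mathcal K$.

*Proof.* Let $m=\lceil bCr\ln r\rceil$. Define $v_1=6Cr\ln r$ and $v_{i+1}=2^{24}(Cr/i)v_i$ for $i\in[C]$. Then $v_i\ge r^i$.

We give level $C-i$ a list of $t_i$ instances, using a separate block for each level.

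- For $i=0$, the list repeats one point of an edge $t_0=m$ times.
- For $i\ge1$, take a block of size between $v_i$ and $2^{18}v_i$, with edges of size $a_i\ge i(\ln r)/13$. The list contains each point of the block $\lceil m/a_i\rceil$ times.

Since $m/b\le2Cr\ln r$, for $i\in[C]$ we have
$$2t_i/b\le2^{19}v_i(1+26Cr/i)\le v_{i+1}-v_i.$$
Also $v_1\ge2+2t_0/b$. By induction,
$$v_i\ge2+\frac2b\sum_{l<i}t_l\qquad(1\le i\le C+1).\tag{3}$$
Using $C^C/C!\le e^C$, the total length of the lists is at most
$$\tfrac b2v_{C+1}\le3dr\ln r\,(2^{24}er)^C\le T.$$

Run the ladder with all labels $0$, showing in each round the next instance on the list of its level. Stop when some list is exhausted.

If it is list $0$, none of its rounds was tracked. If it is list $i\ge1$, Lemma E.1 and (3) show that at most $v_i/2$ of its rounds were tracked. By Lemma E.3, its block then has an edge with no tracked point.

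In either case, some edge has been shown in at least $m$ rounds and never tracked. The player acts identically whether the target is this edge or zero. One of the two targets gives at least $m/2\ge\frac14dr\ln r$ mistakes. ∎

*Proof of Theorem 5.2.* Since $A_L=0$, Theorem 2.5 gives $N(\tau)\le(e\tau/L)^L$ for $\tau\ge L$. Hence
$$\Lambda\le dL\Big(1+\frac{\ln(2eCn)}C\Big)\le3dL\lambda.$$
Also $R_L=\Theta(dL\,n^{1/(C+1)}/C)$. Theorems 4.1 and 5.1 now give all four upper bounds.

The subsets of size at most $L$ of an infinite set have $W=L$. For $C\ge2$ they satisfy $N(\lceil CT/d\rceil)\ge\lfloor Cn\rfloor^L\ge n^L$. Theorem 4.1, Theorem 5.1 and Fact 2.1(b) give the first three lower bounds for this class.

For the fourth, define $r$ by $(c_0r)^{C+1}=n/\lambda$. We must prove a bound of $\Omega(dLr\lambda)$. From $\lambda\le1+\ln n\le\min\{n,2\sqrt n\}$ we obtain
$$\ln r\le\lambda\le3+4\ln(c_0r).$$
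If $r<e$, then $r\lambda=O(1)$ and Fact 2.1(b) suffices.

If $r\ge e$, then $\lambda=O(\ln r)$, and Lemma E.4 applies with any horizon of at least $dn$. Take the product of $\lfloor L/2\rfloor$ copies of $\mathcal K$ on disjoint domains. Its Littlestone dimension is at most $L$. Play the copies in turn, for $\lfloor2dn\rfloor\ge dn$ rounds each. Each copy contributes $\Omega(dr\lambda)$ mistakes. ∎

**Remark E.5.** Singletons on an infinite domain need no logarithmic factor. Predict $0$ until the positive point is revealed. Track a point when it appears for the $m$-th time at a given value $|S|=j<C$.

Let $U_j$ count the rounds that begin with $|S|\ge j$. A round counted by $U_{j+1}$ comes at most $d$ rounds after an admission counted by $U_j$, and there are at most $U_j/m$ such admissions. So $U_{j+1}\le(d/m)U_j$. The player therefore makes at most $Cm+d+T(d/m)^C$ mistakes, which is $O_{d,C}(T^{1/(C+1)})$ for $m=\lceil T^{1/(C+1)}\rceil$.

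### E.4 Proof of Theorem 5.3

The upper bound follows from Section E.1, because $\min\{T,dk\}\le\sqrt{dkT}$.

**Hard classes.** For the lower bound we use the recursion of [ZC16]. Every non-empty class is *$(k,0)$-hard* and *$(-1,a)$-hard*, and the empty class is never hard. For $k\ge0$, a class $V$ is *$(k,a+1)$-hard* if there is an example $(x,y)$ such that $V_{x\to y}$ is $(k,a)$-hard and $V_{x\to1-y}$ is $(k-1,a)$-hard.

A non-empty $V$ that is not $(k,a+1)$-hard has a $(k,a)$-learner, which treats an instance $x$ as follows.

- If $V_{x\to1-y}$ is not $(k-1,a)$-hard for some $y$, it outputs $y$. After a mistake it recurses on $V_{x\to1-y}$ with budgets $(k-1,a-1)$.
- Otherwise neither side is $(k,a)$-hard. It abstains and recurses on the correct side with budgets $(k,a-1)$.

Thus $\mathcal H$ is $(k,a)$-hard for every integer $0\le a\le A_k$.

**One phase.** Suppose $V$ is $(k,a)$-hard with $k\ge0$ and $a\ge m\ge1$. Unfolding the definition $m$ times along the first side gives examples $(x_i,y_i)_{i\in[m]}$. *Outcome $0$* is the subclass that agrees with all of them. *Outcome $i$* is the subclass that first disagrees at $x_i$. Every outcome is $(k',a')$-hard for some $k'\ge k-1$ and $a'\ge a-m$.

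Choose outcome $0$ with probability $1/2$, outcome $m$ with probability $1/4$, and a uniform outcome in $[m]$ otherwise. For $i=1,\dots,m$, show $x_i$ until it is tracked, and then show $x_m$ during the next $d$ rounds, which are full. End the phase early if $T'$ rounds have passed or a label other than $y_i$ is revealed for $x_i$. The labels of all tracked rounds are determined by the outcome.

Fix the player's coins and consider the run under outcome $0$. A round that shows $x_i$ also occurs under outcome $i$, with the same prediction and the opposite label. It therefore contributes at least $1/(4m)$ to the expected number of mistakes, and at least $1/4$ if $i=m$.

This run either lasts $T'$ rounds or shows $x_m$ at least $dm$ times. So the phase costs at least $\frac14\min\{T'/m,\,dm\}$ in expectation.

**Combining phases.** Let $\mu$ be the expression inside $\Theta$ in the theorem, so that $1\le\mu\le T$. Put
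$$k=\Big\lfloor\frac{\mu^2}{4dT}\Big\rfloor,\quad a=\Big\lceil\frac\mu{2d}\Big\rceil,\quad m=\min\Big\{a,\Big\lfloor\frac T\mu\Big\rfloor\Big\},\quad j=\min\Big\{k+1,\Big\lfloor\frac am\Big\rfloor\Big\}.$$
Since $\sqrt{dkT}\le\mu/2$, we have $a\le A_k$. So we can play $j$ phases in succession, each inside the previous outcome, with $T'=\lfloor T/j\rfloor\ge T/(2j)$. Draw the outcome indices independently before the game, and fix a target in the last outcome.

The definitions give $T/m\ge\mu$ and
$$jm\ge\min\{(k+1)m,\ a/2\}\ge\frac\mu{8d}.$$
The expected number of mistakes is therefore at least
$$\tfrac14\min\{T/(2m),\ djm\}\ge\mu/32.\qquad∎$$
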